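\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Random Lindblad Form Factors without Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Can's results on the dissipative form factor of a random Lindblad generator with a fixed number of complex Ginibre jump operators, with or without a GUE Hamiltonian. A phase rotation and the Gaussian Poincar\'e inequality remove the recycling term, and what remains is the square of one contour integral. At bounded times the error is $O(N^{-2})$ in the Hilbert space dimension $N$. For equal couplings, and with $N\to\infty$ taken before $t\to\infty$, this integral gives algebraic decay for a single jump operator alone, and exponential decay once further jump operators or a Hamiltonian are present. The proof uses no diagrams and no limiting eigenvalue density.
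\end{abstract}

\maketitle

\section{Introduction}

How quickly does a generic open quantum system forget its initial state? Random matrix theory makes this question precise: one draws the generator of a Markovian master equation at random and studies its typical decay. This program began with Refs.~\cite{Denisov,COOG,Can,SRP} and is reviewed in \cite{review}.

Can \cite{Can} proposed to measure the decay by the averaged trace of the propagator. His main result is that, for Ginibre jump operators and large Hilbert space dimension, this trace is governed by the effective non-Hermitian Hamiltonian alone. It then relaxes algebraically for a dissipator with one jump operator, and exponentially when more jump operators or a Hamiltonian are added. The purpose of this paper is to prove these statements by a shorter route.

\subsection{Basic Definitions and Main Results}

Fix an integer $m\ge1$, couplings $\gamma_1,\dots,\gamma_m>0$ and $h\ge0$, all independent of $N$. Let $H,L_1,\dots,L_m$ be independent $N\times N$ matrices, with $H$ from the Gaussian unitary ensemble (GUE) and $L_a$ from the complex Ginibre ensemble. We normalize them by $\langle|H_{ij}|^2\rangle=\langle|L_{a,ij}|^2\rangle=1/N$, where brackets denote the ensemble average. The Lindblad generator with Hamiltonian $hH$ is
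\begin{equation}\label{lindblad}
\cL[\rho]=-A\rho-\rho A^\dagger+2\sum_{a=1}^m\gamma_aL_a\rho L_a^\dagger,
\qquad A=ihH+\sum_{a=1}^m\gamma_aL_a^\dagger L_a .
\end{equation}
A jump operator of variance $v_a/N$, as in \cite{Can}, corresponds to $\gamma_a=v_a$. The sum in $\cL$ is the \emph{recycling term}. Deleting it gives the \emph{non-crossing truncation} $\tilde\cL[\rho]=-A\rho-\rho A^\dagger$.

\begin{defn}[Dissipative Form Factor]
The form factor and the trace moments of $\cL$ are
\begin{equation}
F(t)=N^{-2}\langle\tr e^{t\cL}\rangle,\qquad M_n=N^{-2}\langle\tr\cL^n\rangle .
\end{equation}
We write $\tilde F$ and $\tilde M_n$ for those of $\tilde\cL$.
\end{defn}

The large $N$ limit is expressed through the entire function
\begin{equation}\label{f}
f(t)=\frac1t\oint\frac{dg}{2\pi i}\,e^{tz(g)},\qquad
z(g)=\frac1g-h^2g-\sum_{a=1}^m\frac{\gamma_a}{1+\gamma_ag}.
\end{equation}
The contour runs once counterclockwise around $0$ and leaves the points $-1/\gamma_a$ outside.

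\begin{thm}\label{main}
For the generator \eqref{lindblad} and every fixed $T>0$, as $N\to\infty$,
\begin{equation}
F(t)=f(t)^2+O(N^{-2}),\qquad \tilde F(t)=f(t)^2+O(N^{-2}),
\end{equation}
uniformly for complex $|t|<T$. Consequently, for every fixed $n$,
\begin{equation}\label{truncation}
M_n=\lim_{N\to\infty}\tilde M_n+O(N^{-2}).
\end{equation}
\end{thm}

Equation \eqref{truncation} is Lemma 1 of \cite{Can}, with the error improved from $O(N^{-1})$. We next state the four propositions of that paper, keeping their numbers. As in \cite{Can}, long-time statements refer to the limit $N\to\infty$ taken first.

\begin{prop}[Simple Dissipator: Ginibre Ensemble]\label{single}
Let $h=0$, $m=1$ and $\gamma_1=\gamma$. For fixed $t\ge 0$,
\begin{equation}
F(t)=e^{-4\gamma t}\big(I_0(2\gamma t)+I_1(2\gamma t)\big)^2+O(N^{-2}),
\end{equation}
where $I_k$ is the modified Bessel function. The leading term behaves as $1/(\pi\gamma t)$ for $t\to\infty$.
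\end{prop}

\begin{prop}[Simple Dissipator: Normal Matrices]\label{normal}
Let $h=0$, $m=1$ and $\gamma_1=1$, and replace $L_1$ by a random normal matrix whose eigenvalues have the Ginibre joint law. For all $N$ and $t>0$, with $\tau=t/N$,
\begin{equation}
F(t)=\frac1N+\frac1{t^2}\Big[\big(1-(1+\tau)^{-N}\big)^2-1+\frac{(1+2\tau)^N}{(1+\tau)^{2N}}\Big].
\end{equation}
\end{prop}

This proposition concerns a different ensemble and is independent of the rest. It already has a direct proof in \cite{Can}, which we condense in the Appendix for completeness.

\begin{prop}[Multiple Jump Operators]\label{multi}
Let $h=0$, $m\ge2$ and $\gamma_a=\gamma$ for all $a$. Then $F(t)=f(t)^2+O(N^{-2})$ for fixed $t$, and
\begin{equation}
f(t)^2\sim\frac{\sqrt m}{4\pi\gamma^3(\sqrt m-1)^4}\;t^{-3}\,e^{-2(\sqrt m-1)^2\gamma t},\qquad t\to\infty .
\end{equation}
\end{prop}

With a Hamiltonian, the rate in \cite{Can} is set by the spectral gap $\delta$ of $H-i\gamma\sum_aL_a^\dagger L_a$. This gap was computed in \cite{Haake,Lehmann}, and is taken in \cite{Can} to be the smallest $x>0$ at which
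\begin{equation}\label{curve}
y(x)^2=\frac{4m}{\gamma x}-\Big[\frac mx-\frac{\gamma}{1+\gamma x}+\frac1\gamma\Big]^2
\end{equation}
vanishes. We define $\delta$ in the same way.

\begin{prop}[Lindbladian with a Hamiltonian]\label{ham}
Let $h=1$, $m\ge1$ and $\gamma_a=\gamma$ for all $a$. There are constants $C,\eta>0$, depending only on $m$ and $\gamma$, such that $|f(t)|\le Ct^{-1}e^{-(\delta+\eta)t}$ for all $t>0$. Hence, for every fixed $t\ge t_0(m,\gamma)$,
\begin{equation}\label{hambound}
F(t)\le\frac1{4\pi^2}\,t^{-4}e^{-2\delta t}+O(N^{-2}).
\end{equation}
\end{prop}

The case $m=1$ is the simple Lindbladian of \cite{Can}.

\subsection{Discussion and Background}

The original argument has three parts. First, Eq.~\eqref{truncation} is obtained from a calculus of two-edged Wick diagrams, ordered by their number of loops. Next, the dissipators are treated with the Mar\v{c}enko--Pastur law and free convolution. Finally, the Hamiltonian case uses the two-dimensional eigenvalue density of $A$, which is derived by solving the Dyson equation of a $4N\times4N$ Hermitized matrix. Later work has used the truncation as an input (see, e.g., Appendix C of \cite{SRP}). We know of no shorter proof of these results.

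Here the diagrams are replaced by one observation: a term that contains a recycling factor is a product of two traces of mean zero. Its average is therefore a covariance, which is of order one rather than $N^2$ (Sec.~\ref{sec:truncation}). The estimate can also be summed over $n$, so it controls the form factor as well as the moments. The eigenvalue densities are all replaced by one exact formula for $\langle\tr e^{-tA}\rangle$ (Sec.~\ref{sec:exact}). The decay laws then require only a change of variable (Sec.~\ref{sec:dissipators}) or a choice of contour (Sec.~\ref{sec:hamiltonian}). Besides elementary properties of Bessel functions, we quote three classical facts: the Gaussian Poincar\'e inequality, the tail bound for the norm of a Gaussian matrix, and the Harish-Chandra--Itzykson--Zuber (HCIZ) integral.

\smallskip
\paragraph*{Origin of the tools.}
Bounding the variance of a trace by the Poincar\'e inequality is standard \cite{HT,PS}. Contour formulas like the one in Sec.~\ref{sec:exact} go back to Br\'ezin and Hikami \cite{BH} for the GUE. Our derivation follows the difference operator method of Borodin and Corwin \cite{BC}, and the Hermitian formula is a special case of Theorem 1.6 of Ahn \cite{Ahn}. We include its short proof and continue it to imaginary coupling. Readers familiar with free probability will recognize $z(g)-1/g$ as the limiting $R$-transform of $-A$. The radius of the contour in Sec.~\ref{sec:hamiltonian} also appears in the derivation of the curve \eqref{curve} by Jarosz and Nowak \cite{JN}. Rigorous results on the limiting spectrum of matrices such as $A$ can be found in \cite{HH,CKMYZ}; we do not use them.

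\section{Non-Crossing Truncation}\label{sec:truncation}

Set
\begin{equation}
f_N(t)=N^{-1}\langle\tr e^{-tA}\rangle,\qquad \mu_j=N^{-1}\langle\tr(-A)^j\rangle .
\end{equation}
The $\mu_j$ are real, because $H\to-H$ preserves the ensemble and sends $A$ to $A^\dagger$. In this section we show that $F$ and $\tilde F$ both equal $f_N^2+O(N^{-2})$.

Let $S=\max(1,\|H\|,\|L_1\|,\dots,\|L_m\|)$, in operator norm. The standard tail bound (Theorem 4.4.5 of \cite{Vershynin}) gives constants $s_0,c_0>0$, independent of $N$, such that $\mathrm{Prob}(S>s)\le e^{-c_0Ns^2}$ for $s\ge s_0$. Thus
\begin{equation}\label{norm}
\langle e^{\kappa S^2}\rangle=O(1)\quad\text{as }N\to\infty,\text{ for every fixed }\kappa .
\end{equation}

Give the space of tuples $(H,L_1,\dots,L_m)$ the Hilbert--Schmidt norm $\|\cdot\|_2$. Its standard orthonormal real coordinates are independent Gaussians of variance at most $1/N$. The Poincar\'e inequality \cite{PS} therefore reads $\operatorname{Var}u\le N^{-1}\langle|\nabla u|^2\rangle$ for real polynomials $u$. Let $X$ be a word of length $p$ in the letters $H,L_a,L_a^\dagger$. The derivative of $\tr X$ in a unit direction is a sum of $p$ terms $\tr(EX')$, with $\|E\|_2\le1$ and $\|X'\|_2\le\sqrt N S^p$. Applying the inequality to the real and imaginary parts gives
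\begin{equation}\label{variance}
\big\langle|\tr X-\langle\tr X\rangle|^2\big\rangle\le2p^2\langle S^{2p}\rangle .
\end{equation}

Now multiply out $\cL^n$. It is a sum of maps $\rho\mapsto\alpha X\rho Y^\dagger$, where $X$ and $Y$ are words of lengths $p$ and $q$ with $p+q\le2n$. The coefficients satisfy $\sum|\alpha|=B^n$, where $B=2h+4\sum_a\gamma_a$. Each such map has trace $\alpha\,\tr X\,\overline{\tr Y}$. By Cauchy--Schwarz, \eqref{variance} and H\"older's inequality,
\begin{equation}\label{covariance}
\Big|\big\langle\tr X\,\overline{\tr Y}\big\rangle-\langle\tr X\rangle\overline{\langle\tr Y\rangle}\Big|
\le2pq\,\langle S^{2p}\rangle^{1/2}\langle S^{2q}\rangle^{1/2}\le2n^2\langle S^{4n}\rangle^{1/2}.
\end{equation}

The simultaneous rotation $L_a\to e^{i\theta}L_a$ preserves the ensemble. In a term with $k$ recycling factors it multiplies $X$ by $e^{ik\theta}$, so
\begin{equation}
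\langle\tr X\rangle=0\quad\text{unless }k=0 .
\end{equation}
The terms with $k=0$ are exactly those of $\tilde\cL^n[\rho]=\sum_j\binom nj(-A)^j\rho(-A^\dagger)^{n-j}$. Summing \eqref{covariance} over all terms, we find
\begin{equation}
\Big|M_n-\sum_{j=0}^n\binom nj\mu_j\mu_{n-j}\Big|\le\frac{2n^2B^n}{N^2}\langle S^{4n}\rangle^{1/2},
\end{equation}
and the same bound for $\tilde M_n$.

Finally, multiply by $|t|^n/n!$ and sum over $n$. For $|t|<T$ we have $(B|t|S^2)^n/n!\le2^{-n}e^{2BTS^2}$. By \eqref{norm}, this justifies averaging the exponential series term by term for large $N$, so $F$, $\tilde F$ and $f_N$ are holomorphic in $|t|<T$. It also gives
\begin{equation}\label{step1}
|F(t)-f_N(t)^2|\le\frac{\langle e^{4BTS^2}\rangle^{1/2}}{N^2}\sum_{n\ge0}\frac{2n^2}{2^n}=O(N^{-2}),
\end{equation}
and likewise for $\tilde F$.

\section{Random Non-Hermitian Hamiltonian: An Exact Formula}\label{sec:exact}

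It remains to compute $f_N$. Take $0<t<T$, and begin with the Hermitian matrix $Q=\lambda H+\sum_a\gamma_aL_a^\dagger L_a$, where $\lambda$ is real. Its law is invariant under unitary conjugation, and its eigenvalues $x_1,\dots,x_N$ are almost surely distinct. Its diagonal entries $Q_{jj}=\lambda H_{jj}+\sum_{a,i}\gamma_a|L_{a,ij}|^2$ are independent. Hence, for $b=\operatorname{diag}(b_1,\dots,b_N)\ge0$,
\begin{equation}\label{laplace}
\langle e^{-\tr bQ}\rangle=\prod_j\varphi(b_j),\qquad
\varphi(u)=e^{\lambda^2u^2/2N}\prod_a(1+\gamma_au/N)^{-N}.
\end{equation}
Write $V(b)=\prod_{j<k}(b_j-b_k)$. The HCIZ formula \cite{HC,IZ} states that
\begin{equation}\label{hciz}
V(b)\int_{U(N)}e^{-\tr bUQU^\dagger}dU=c_N\frac{\det(e^{-b_jx_k})}{V(x)},
\end{equation}
where $dU$ is the Haar probability measure and $c_N$ depends only on $N$.

Shift one variable $b_j$ to $b_j+t$, and sum over $j$. This operation multiplies each term of the determinant, and hence both sides of \eqref{hciz}, by $\sum_ke^{-tx_k}=\tr e^{-tQ}$. Average the resulting identity for the left side over $Q$. The matrix $U$ drops out by invariance, and \eqref{laplace} gives, for small distinct $b_j$,
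\begin{equation}
\frac{\langle e^{-\tr bQ}\,\tr e^{-tQ}\rangle}{\prod_j\varphi(b_j)}
=\sum_j\frac{\varphi(b_j+t)}{\varphi(b_j)}\prod_{k\ne j}\frac{b_j+t-b_k}{b_j-b_k}
=\frac1t\oint\frac{du}{2\pi i}\,\frac{\varphi(u+t)}{\varphi(u)}\prod_k\frac{u+t-b_k}{u-b_k}.
\end{equation}
The last step is the residue theorem on the circle $|u|=Nr_0$, where $r_0=1/(2\max_a\gamma_a)$.

Let $b\to0$. Both sides are then entire in $\lambda$; on the left this follows from $\|e^{-tQ}\|\le e^{t|\lambda|\|H\|}$, valid for complex $\lambda$. We may therefore put $\lambda=ih$, which turns $Q$ into $A$. With $u=Ng$ we obtain
\begin{equation}\label{exact}
f_N(t)=\frac1t\oint_{|g|=r_0}\frac{dg}{2\pi i}\,\Big(1+\frac t{Ng}\Big)^{N}e^{-h^2t(g+t/2N)}\prod_a\Big(\frac{1+\gamma_ag}{1+\gamma_a(g+t/N)}\Big)^{N}.
\end{equation}

For $N>T/r_0$ the integrand is $\exp\big(N\int_g^{g+t/N}z(w)\,dw\big)$, and the circle can be moved left by $t/2N$ without crossing a pole. Thus
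\begin{equation}
f_N(t)=\frac1t\oint_{|g|=r_0}\frac{dg}{2\pi i}\,\exp\Big(t\int_{-1/2}^{1/2}z(g+st/N)\,ds\Big).
\end{equation}
For large $N$ both sides are holomorphic in $|t|<T$, so they agree on this whole disk. By Taylor's theorem the inner integral is $z(g)+O(|t|^2/N^2)$, uniformly on the circle, since the linear term integrates to zero. Hence $f_N=f+O(N^{-2})$ on the disk. Together with \eqref{step1} this proves the first claim of Theorem~\ref{main}. Cauchy's estimate then shows that $M_n$ and $\tilde M_n$ both equal $(f^2)^{(n)}(0)+O(N^{-2})$, which gives \eqref{truncation}. \qed

\section{Dissipators with One or More Jump Operators}\label{sec:dissipators}

Let $h=0$ and $\gamma_a=\gamma$. The substitution $\gamma g=1/(\sqrt m\,w-1)$ maps a small counterclockwise circle in $g$ to a large clockwise circle in $w$, and gives
\begin{equation}
z=-(1+m)\gamma+\sqrt m\,\gamma\,(w+w^{-1}),\qquad
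-\gamma\,dg=\sum_{k\ge1}k\,m^{-k/2}\,w^{-k-1}dw .
\end{equation}
Since $e^{x(w+1/w)/2}=\sum_{k\in\mathbb Z}I_k(x)w^k$, Eq.~\eqref{f} becomes
\begin{equation}\label{bessel}
f(t)=\frac{e^{-(1+m)\gamma t}}{\gamma t}\sum_{k\ge1}k\,m^{-k/2}I_k(x),\qquad x=2\sqrt m\,\gamma t .
\end{equation}
Recall that $2kI_k=x(I_{k-1}-I_{k+1})$, that $0\le I_k\le I_0$ for $x\ge0$, and that $I_k(x)\sim e^x/\sqrt{2\pi x}$ for fixed $k$ as $x\to\infty$.

\smallskip
\paragraph*{One jump operator.}
For $m=1$ the sum telescopes to $\gamma t\,(I_0+I_1)$. So $f(t)=e^{-2\gamma t}\big(I_0(2\gamma t)+I_1(2\gamma t)\big)$, which proves Prop.~\ref{single}. \qed

\smallskip
\paragraph*{Multiple jump operators.}
For $m\ge2$ the weights are summable, with $\sum_kk\,m^{-k/2}=\sqrt m/(\sqrt m-1)^2$. Dominated convergence in \eqref{bessel} gives
\begin{equation}
f(t)\sim\frac{\sqrt m}{(\sqrt m-1)^2}\,\frac{e^{-(\sqrt m-1)^2\gamma t}}{\gamma t\,(4\pi\sqrt m\,\gamma t)^{1/2}},\qquad t\to\infty .
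\end{equation}
Squaring proves Prop.~\ref{multi}. \qed

\section{Lindbladian with a Hamiltonian}\label{sec:hamiltonian}

Let $h=1$ and $\gamma_a=\gamma$, and put $c=1/\gamma$, so that $z(g)=1/g-g-m/(g+c)$. To prove Prop.~\ref{ham} it is enough to find a contour for \eqref{f} on which $\re z<-\delta$.

In terms of $r=(1+\gamma x)^{-1/2}$ and $R=\sqrt{m/(\gamma x)}$, Eq.~\eqref{curve} factors as
\begin{equation}
c^2y^2=\big[(R+c)^2-r^2\big]\big[r^2-(R-c)^2\big].
\end{equation}
This is negative when $R>r+c$ and zero when $R=r+c$. The difference $R-r-c$ tends to $+\infty$ as $x\to0$ and to $-c$ as $x\to\infty$, so $\delta$ is its first zero. From now on we fix $x=\delta$, and thus $R=r+c$.

Using $\re(1/g)=\re g/|g|^2$, $r^{-2}=1+\gamma\delta$ and $mR^{-2}=\gamma\delta$, we have the identity
\begin{equation}\label{identity}
\re z(g)+\delta=\re(g)\Big(\frac1{|g|^2}-\frac1{r^2}\Big)-m\re(g+c)\Big(\frac1{|g+c|^2}-\frac1{R^2}\Big).
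\end{equation}
Let $\Gamma$ be the boundary of the region $\{|g|\le r,\ \re g\ge-c/2\}$. It encloses $0$ but not $-c$. The first term in \eqref{identity} vanishes on the circular part of $\Gamma$, and is nonpositive on the straight part, if there is one. For the second term, note that on $\Gamma$ we have $\re(g+c)>0$ and $|g+c|\le r+c=R$, with equality only at $g=r$. Therefore $\re z<-\delta$ on $\Gamma$, except at the single point $g=r$, where $z=-\delta$.

At that point
\begin{equation}
z'(r)=-r^{-2}-1+mR^{-2}=-2 .
\end{equation}
A small translation of $\Gamma$ to the right thus strictly lowers $\re z$ in a neighborhood of $r$. On the rest of $\Gamma$ it preserves the strict inequality, by compactness. On the translated contour we then have $\re z\le-\delta-\eta$ for some $\eta>0$, and \eqref{f} gives $|f(t)|\le Ct^{-1}e^{-(\delta+\eta)t}$. Since $C^2t^2e^{-2\eta t}\le1/(4\pi^2)$ for large $t$, Theorem~\ref{main} yields \eqref{hambound}. \qed

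\section{Conclusion}

For a fixed number of Ginibre jump operators, the recycling term drops out of the large $N$ form factor because of a phase symmetry. The decay laws of \cite{Can} are then properties of the single rational function $z(g)$.

Our statements concern the form factor. The identification of its decay rate with the mean spectral gap of $\cL$ is presented in \cite{Can} as a non-rigorous argument, and we have not addressed it. Proposition~\ref{ham} suggests some care on this point: since $\eta>0$, the limiting form factor with a Hamiltonian decays at a rate strictly larger than $2\delta$.

\appendix

\section{Random Normal Matrices}

Let $x_j/\sqrt N$ be the eigenvalues of the normal jump operator. The $x_j$ form a determinantal process whose kernel projects onto the span of $e_q(x)=x^q/\sqrt{q!}$, $0\le q<N$, in $L^2(\pi^{-1}e^{-|x|^2}d^2x)$ \cite{Ginibre}. For a bounded function $u$ with matrix elements $u_{qp}=(e_q,ue_p)$, the two-point function gives
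\begin{equation}\label{twopoint}
\Big\langle\Big|\sum_ju(x_j)\Big|^2\Big\rangle=\Big\langle\sum_j|u(x_j)|^2\Big\rangle+\Big|\sum_{q<N}u_{qq}\Big|^2-\sum_{p,q<N}|u_{qp}|^2 .
\end{equation}
The eigenvalues of $t\cL$ are $\tau(2x_i\bar x_j-|x_i|^2-|x_j|^2)$. Expanding $e^{2\tau x_i\bar x_j}$, we get
\begin{equation}
\tr e^{t\cL}=\sum_{k\ge0}\Big|\sum_ju_k(x_j)\Big|^2,\qquad u_k(x)=\sqrt{(2\tau)^k/k!}\;x^ke^{-\tau|x|^2}.
\end{equation}
Here $\sum_k|u_k|^2=1$, and a Gaussian integral gives $(u_k)_{qp}=\delta_{q,p+k}\binom qk^{1/2}(2\tau)^{k/2}(1+\tau)^{-q-1}$. Summing \eqref{twopoint} over $k$,
\begin{equation}
N^2F(t)=N+\Big(\sum_{q<N}(1+\tau)^{-q-1}\Big)^2-\sum_{q<N}\frac{(1+2\tau)^q}{(1+\tau)^{2q+2}} .
\end{equation}
Evaluating the two geometric sums proves Prop.~\ref{normal}. \qed

\end{document}
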